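# Efficient one-round inference for the precision matrix with any number of unbalanced machines and nearly optimal message length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference on an entry of a sparse $p\times p$ precision matrix when $n$ Gaussian observations are spread arbitrarily over $K$ machines, each of which sends a single message. Existing averaging methods reach the accuracy of the full sample only for $K$ below $\sqrt n$. We construct a combined estimator that is asymptotically normal with the full-sample variance for every $K\le n$ and every split, without an irrepresentability condition or a minimal local sample size. We also determine how long the messages must be. For bounded degree and $p\ge\sqrt n$, the necessary and sufficient length is, up to logarithms, constant for $K$ below $n^{1/2}$, $pK/n$ for $K$ between $n^{1/2}$ and $n^{2/3}$, and $p\sqrt{K/n}$ beyond. These thresholds follow from upper and lower bounds on the minimax error that agree up to logarithms.

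**Keywords:** Gaussian graphical models, Precision matrix, Unbalanced distributed setting, De-biased estimator, Communication constraints, Minimax lower bound.

## 1 Introduction

The edges of a Gaussian graphical model are the non-zero entries of its precision matrix $\Theta$. Sparse estimators of $\Theta$ were developed by Meinshausen and Bühlmann [2006], Friedman et al. [2008] and Cai et al. [2011], and confidence intervals for its entries by Janková and van de Geer [2015] and Ren et al. [2015]. With $n$ observations in one place, $p$ variables and maximal degree $d$, an entry can be estimated efficiently if $d\log p=o(\sqrt n)$.

When the sample is held by $K$ machines, the usual approach is to average local de-biased estimators; see Lee et al. [2017] and Battey et al. [2018] for regression and Arroyo and Hou [2016] for graphical models. Nezakati and Pircalabelu [2023] treated unequal sub-samples through inverse-variance weights. Their main theorem gives entrywise asymptotic normality for $K=O(n^{1/2-\epsilon}/(d\log p))$ with $\epsilon\ge1/6$. It also requires irrepresentability and $d^{3/2}\log p=o(\min_k\sqrt{n_k})$, where $n_k$ is the size of sub-sample $k$. The best remainder bounds for averaging that we know of have order $Kd\log p/n$ (Xu et al. [2016], Sun and Xia [2024]), and are negligible for $K=o(\sqrt n/(d\log p))$.

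More machines can be accommodated in several ways. In fixed dimension, a bias correction allows $K=o(n^{2/3})$ (Zhang et al. [2013], Gu and Chen [2023]). In high-dimensional regression, the machines can exchange $p$-dimensional gradients over several rounds (Wang et al. [2017], Jordan et al. [2019], Gu et al. [2025]). In one round, each machine can send its data or its sample covariance matrix. This costs about $p\min(p,n_k)$ numbers even if only one entry is of interest.

In this paper we remove the restriction on $K$ in one round, and we show that our messages are nearly as short as possible. Let $m=n/K$ and let each machine send $B$ bits. For $p\ge\sqrt n$, the minimax squared error for one entry under the least favourable split is, up to powers of $d\log(np)$,

$$
\Psi(m)=\frac1n+\frac{1}{m\,(m+nB/p)}+\frac{1}{m^2\,(m+KB^2/p^2)}. \tag{1}
$$

The second term comes from edges that are too weak to be detected on one machine. The third comes from correlations between the endpoints of such edges. Up to the same factors, the message length needed for efficient inference is therefore as follows.

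| Number of machines | Bits per machine |
|---|---|
| $K\ll n^{1/2}$ | $1$ |
| $n^{1/2}\ll K\ll n^{2/3}$ | $pK/n$ |
| $n^{2/3}\ll K\le n$ | $p\sqrt{K/n}$ |

The first line is essentially the known range of averaging. To our knowledge the other two lines are new, both as upper and as lower bounds. The required length jumps at both boundaries.

Our estimator uses the selector of Candès and Tao [2007] and Cai et al. [2011], cross-fitting (Chernozhukov et al. [2018]), the gradient shift of Wang et al. [2017] and Jordan et al. [2019], and covariance estimation from partly observed vectors (Lounici [2014]). The lower bound uses weak neighbours as in Ren et al. [2015]. It hides them in the manner of Shamir [2014], Braverman et al. [2016] and Dagan and Shamir [2018]. Bounding the conditional mean of a score by its tails, which produces the powers $B$ and $B^2$, is an idea of Han et al. [2018] and Barnes et al. [2020].

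Section 2 fixes the notation, and Section 3 introduces the local statistics. The combined estimator and its limit distribution are studied in Section 4. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Notation and preliminaries

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $n\ge2$ and $p\ge4$. Let $\Theta=\Sigma^{-1}$ have columns $\Theta_v=\Theta e_v$. Fix $\Lambda>1$ and let $1\le d\le p$. The parameter space $\mathcal G$ consists of the matrices satisfying:

**(A1)** All eigenvalues of $\Theta$ lie in $[1/\Lambda,\Lambda]$.

**(A2)** Every row of $\Theta$ has at most $d$ non-zero off-diagonal entries.

Machine $k$ holds $n_k\ge1$ of the observations, and we put

$$
m=n/K,\qquad n_*=\max_k n_k,\qquad L=\log(np),\qquad s=dL .
$$

In a *$B$-bit protocol*, each machine sends a string of $B$ bits computed from its own data and a shared random seed that is independent of the data. A centre computes an estimate from these strings and the seed. The sizes $n_k$ and the bounds $d,\Lambda$ are known. For the target entry $\Theta_{ab}$, let

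$$
\zeta_l=\Theta_{ab}-(\Theta_a^\top X_l)(\Theta_b^\top X_l),\qquad \sigma_{ab}^2=\operatorname{Var}(\zeta_l)=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2 .
$$

Here $\sigma_{ab}^2$ is the efficient variance for the undivided sample.

The constants $c,C,C_0,A_1,A_2,\dots$, and those implicit in $\lesssim$, depend only on $\Lambda$. We write $a_n\ll b_n$ for $a_n=o(b_n)$. For a matrix, $\|A\|_\infty$ is the largest absolute entry, $\|A\|_2$ is the spectral norm and $|||A|||_1$ is the largest $\ell_1$ norm of a column. The cone

$$
\mathcal C=\{h:\|h\|_1\le2\sqrt{d+1}\,\|h\|_2\}
$$

contains all $4(d+1)$-sparse vectors. Let $\|A\|_{\mathcal C}$ be the supremum of $|x^\top Ay|$ over unit vectors $x,y\in\mathcal C$. Then

$$
\|A\|_{\mathcal C}\le\min\{\|A\|_2,\;4(d+1)\|A\|_\infty\}. \tag{2}
$$

Each of the following standard bounds holds with probability at least $1-C(np)^{-4}$.

**(F1)** If $Y_1,\dots,Y_{N'}$ are independent, each a product of two centred jointly Gaussian variables with bounded variances, and $N\ge\max(N',L)$, then $|\sum_l(Y_l-\mathbb EY_l)|\lesssim\sqrt{NL}$. This is Bernstein's inequality (Vershynin [2018], Theorem 2.8.1).

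**(F2)** The sample covariance $\hat\Sigma$ of $N\ge Cs$ observations satisfies $h^\top\hat\Sigma h\ge c\|h\|_2^2$ for all $h\in\mathcal C$ (Raskutti et al. [2010], Theorem 1).

**(F3)** Under the same condition, $\|\hat\Sigma_{SS}-\Sigma_{SS}\|_2\lesssim\sqrt{s/N}$ for all sets $S$ with $|S|\le2(d+1)$ (Vershynin [2018], Theorem 4.6.1, and a union bound).

We use these bounds at most $C(np)^3$ times, and *with high probability* means with probability at least $1-C/(np)$. We also need the Maurey–Pisier inequality (Pisier [1986], Theorem 2.2). If $Z$ is a standard Gaussian vector and $F$ is continuously differentiable with bounded gradient, then

$$
\mathbb E\exp\{F(Z)-\mathbb EF(Z)\}\le\mathbb E\exp\{2\|\nabla F(Z)\|_2^2\}. \tag{3}
$$

## 3 Distributed de-biased estimation

For a matrix $A$, a vector $z$ and $\tau>0$, define $\mathcal S(A,z,\tau)$ as follows. Minimize $\|x\|_1$ subject to $\|Ax-z\|_\infty\le\tau$, and keep the $d+1$ entries of the minimizer that are largest in absolute value. If the program is infeasible, return zero.

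Machine $k$ divides its data into two folds of sizes $\lceil n_k/2\rceil$ and $\lfloor n_k/2\rfloor$; an empty fold is ignored. For a fold $f$, let $f'$ be the other fold on the same machine, and put

$$
w_f=|f|/n,\qquad \hat\Sigma_f=|f|^{-1}\sum_{l\in f}X_lX_l^\top,\qquad W_f=\hat\Sigma_f-\Sigma .
$$

The *pilot* for column $v$ on fold $f$ is

$$
x_{f,v}=\mathcal S\big(\hat\Sigma_{f'},e_v,A_1\sqrt{L/n_k}\big)\ \text{ if } n_k\ge A_2s,\qquad x_{f,v}=0\ \text{ otherwise},
$$

where $A_1,A_2$ are sufficiently large.

**Lemma 1** *Let $\Theta\in\mathcal G$.*

*(a) If $\|A\Theta_v-z\|_\infty\le\tau$ and $h^\top Ah\ge c\|h\|_2^2$ on $\mathcal C$, then $\|\mathcal S(A,z,\tau)-\Theta_v\|_2\lesssim\sqrt d\,\tau$.*

*(b) With high probability, for all $k$ and $v$ and both folds $f$ of machine $k$,*

$$
\|x_{f,v}-\Theta_v\|_2\le\delta_k:=A_3\min\{1,\sqrt{s/n_k}\}.
$$

*(c) Define the thresholded pilot by setting to zero the entries of $x_{f,v}$ of absolute value at most $2\delta_k$. On the event in (b), it is supported on $\{j:|\Theta_{jv}|>\delta_k\}$ and its $\ell_2$ error is at most $C\min\{1,s/\sqrt{n_k}\}$.*

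*Proof* (a) Let $h$ be the error of the minimizer and $S$ the support of $\Theta_v$. Since $\Theta_v$ is feasible, $\|h_{S^c}\|_1\le\|h_S\|_1$, so $h\in\mathcal C$. Hence

$$
c\|h\|_2^2\le\|h\|_1\|Ah\|_\infty\le4\tau\sqrt{d+1}\,\|h\|_2 .
$$

Passing to a nearest $(d+1)$-sparse vector at most doubles the error.

(b) If $n_k\ge A_2s$, then (F1) and (F2) verify the conditions of (a). Otherwise use $\|\Theta_v\|_2\le\Lambda$.

(c) Each coordinate of $x_{f,v}$ is within $\delta_k$ of its target, which gives the claim on the support. After thresholding, at most $d+1$ coordinates are in error, each by at most $3\delta_k$. The $\ell_2$ error is also at most $\delta_k+\Lambda$. □

We let $x_{f,v}$ denote either the plain or the thresholded pilots, and put $h_{f,v}=x_{f,v}-\Theta_v$. Set $\rho=\min(1,s/m)$ for plain pilots and $\rho=\min(1,s^2/m)$ for thresholded pilots. On the event in Lemma 1(b), $\sum_fw_f\|h_{f,v}\|_2^2\lesssim\rho$. Define

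$$
T=\sum_fw_f\big(e_b^\top x_{f,a}+e_a^\top x_{f,b}-x_{f,a}^\top\hat\Sigma_fx_{f,b}\big),\qquad D=\sum_fw_f\,h_{f,a}^\top\Sigma h_{f,b}.
$$

The statistic $T$ is a cross-fitted average of de-biased estimators, and it requires one number from each machine. The next lemma identifies $-D$ as its bias term.

**Lemma 2** *We have $T-\Theta_{ab}=n^{-1}\sum_l\zeta_l-D+E$, where for all $u\ge1$*

$$
\mathbb P\big(|E|>Cu\sqrt{\rho/n}\big)\le u^{-2}+C/(np).
$$

*Proof* Since $\Sigma\Theta_v=e_v$, the bracket in $T$ equals

$$
\Theta_{ab}-h_{f,a}^\top\Sigma h_{f,b}-\Theta_a^\top W_f\Theta_b-E_f,\qquad E_f=h_{f,a}^\top W_fx_{f,b}+\Theta_a^\top W_fh_{f,b}.
$$

Thus $E=-\sum_fw_fE_f$. Let $\bar\delta_k\le C$ be the error bound of Lemma 1 for the pilots in use. Multiply $E_f$ by the indicator that both pilots on $f$ obey this bound. With high probability this changes nothing.

Conditionally on $f'$, the modified variable has mean zero and variance at most $C\bar\delta_k^2/|f|$. The modified variables for the first folds are independent across machines, and so are those for the second folds. Each of the two weighted sums therefore has second moment at most $Cn^{-2}\sum_kn_k\bar\delta_k^2\lesssim\rho/n$. Chebyshev's inequality finishes the proof. □

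## 4 Combined estimator across the machines

The term $D$ is quadratic in the pilot errors. It can therefore be estimated to within $o(n^{-1/2})$ from much cruder estimates of $\Theta_a$, $\Theta_b$ and $\Sigma$. Given $(d+1)$-sparse estimates $y_a,y_b$ of the two columns and an estimate $\check\Sigma$, the centre returns

$$
\tilde\Theta_{ab}=T+\check D,\qquad\check D=\sum_fw_f\,(x_{f,a}-y_a)^\top\check\Sigma\,(x_{f,b}-y_b). \tag{4}
$$

Suppose that $\|y_v-\Theta_v\|_2\le\xi$ for $v\in\{a,b\}$ and that $\|\check\Sigma-\Sigma\|_{\mathcal C}\le\eta$. The vector $x_{f,v}-y_v=h_{f,v}-(y_v-\Theta_v)$ lies in $\mathcal C$. On the event in Lemma 1(b), the Cauchy–Schwarz inequality then gives

$$
|\check D-D|\lesssim\eta(\rho+\xi^2)+\xi\sqrt\rho+\xi^2 . \tag{5}
$$

If all vectors in (4) are supported on a set $S$, the same bound holds with $\eta=\|\check\Sigma_{SS}-\Sigma_{SS}\|_2$.

For a budget $B\ge C_0s^2$, put

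$$
q=\min\Big\{1,\frac{B}{C_0sp}\Big\},\qquad G=\lceil1/q\rceil,\qquad N_1=m+nq,\qquad N_2=m+Kq^2 .
$$

We use one of three schemes. In each of them, every machine sends its contribution to $T$. In Schemes II and III it also sends its pilots for the columns $a$ and $b$.

**Scheme I (no correction).** Use plain pilots and set $\check D=0$.

**Scheme II (correction by the largest machine).** Suppose $n_*\ge A_2s$, and use thresholded pilots. The largest machine also sends its plain pilots from one fold, which serve as $y_a$ and $y_b$. It further sends its sample covariance on the union $S$ of their supports, which serves as $\check\Sigma_{SS}$. The other entries of $\check\Sigma$ are zero.

**Scheme III (shared correction).** Use plain pilots, and suppose that

$$
n_*\le n/(4G)\qquad\text{and}\qquad N_2\ge A_4s^3, \tag{6}
$$

with $A_4$ sufficiently large. Partition the coordinates into slices $J_1,\dots,J_G$ of size at most $qp+1$.

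The machines with $n_k\ge m/2$ hold at least $n/2$ observations. Form $G$ disjoint groups of these machines, adding machines to a group until it holds at least $n/(4G)$ observations. By (6), no group then holds more than $n/(2G)$, so all groups can be filled. Let $n^{(g)}$ be the sample size of group $g$.

The centre obtains $\check\Sigma$ in one of two ways.

- *If $m\ge Kq^2$*, one machine of group $g$ sends its pilots from one fold for all columns in $J_g$. The centre assembles these columns. As in Yuan [2010], it takes a symmetric matrix $\check\Theta$ nearest to the result in $|||\cdot|||_1$. It sets $\check\Sigma=\check\Theta^{-1}$, or $\check\Sigma=I$ if $\check\Theta$ is singular.
- *If $m<Kq^2$*, assign $\lfloor K/G^2\rfloor$ machines to each ordered pair $(g,g')$, using no machine twice. Each sends the coordinates in $J_g\cup J_{g'}$ of its first observation. For $i\in J_g$ and $j\in J_{g'}$, the entry $\check\Sigma_{ij}$ is the average of the corresponding products.

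In addition, for each fold $f$ in group $g$ and $v\in\{a,b\}$, the coordinates in $J_g$ of $\hat\Sigma_fx_{f,v}$ are sent. The centre computes

$$
(z_v)_j=(e_v)_j+\sum_{f\text{ in group }g}\frac{|f|}{n^{(g)}}\big[(\check\Sigma-\hat\Sigma_f)x_{f,v}\big]_j,\qquad j\in J_g,
$$

and sets

$$
y_v=\mathcal S(\check\Sigma,z_v,\tau),\qquad\tau=A_5\Big(\sqrt{L/N_1}+d\sqrt{sL/(mN_2)}\Big).
$$

**Message length.** Each transmitted number is clipped at $\pm C(np)^2$ and rounded to a multiple of $(np)^{-10}$. Together with its index, it then takes $O(L)$ bits. Pilots are rounded before any use, and the rounding error is absorbed into $A_3$. With high probability all data entries are $O(\sqrt L)$ and all pilots have $\ell_1$ norm $O(\sqrt d)$, so no clipping occurs. The remaining rounding errors are of smaller order than every error bound below, and we omit them from the notation.

The three schemes use $O(L)$, $O(s^2)$ and $O(s(qp+1))$ bits per machine, respectively. All of them respect the budget if $C_0$ is large, and all run in polynomial time.

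**Lemma 3** *In Scheme III, with high probability,*

$$
\|\check\Sigma-\Sigma\|_{\mathcal C}\lesssim d\sqrt{L/N_2},\qquad\max_{v\in\{a,b\}}\|y_v-\Theta_v\|_2^2\lesssim\frac s{N_1}+\frac{s^4}{mN_2}.
$$

*Proof* Suppose first that $m\ge Kq^2$, so that $m\ge N_2/2$. By Lemma 1(b), each assembled column has $\ell_1$ error at most $\sqrt{2(d+1)}\,\delta_k\lesssim d\sqrt{L/m}$. Since $\Theta$ is symmetric, the projection at most doubles this bound. Hence

$$
\|\check\Theta-\Theta\|_2\le|||\check\Theta-\Theta|||_1\lesssim d\sqrt{L/N_2}.
$$

By (6) this is at most $1/(2\Lambda)$. The same rate thus holds for $\|\check\Sigma-\Sigma\|_2$, and (2) gives the first claim.

If $m<Kq^2$, then $\lfloor K/G^2\rfloor\ge Kq^2/8\ge N_2/16\ge L$. In this case the first claim follows from (F1) and (2). In both cases, (6) also gives $h^\top\check\Sigma h\ge\|h\|_2^2/(2\Lambda)$ on $\mathcal C$.

For $j\in J_g$, the identity $e_v=\Sigma\Theta_v$ gives

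$$
(z_v-\check\Sigma\Theta_v)_j=\sum_{f\text{ in group }g}\frac{|f|}{n^{(g)}}\Big\{e_j^\top(\check\Sigma-\Sigma)h_{f,v}-e_j^\top W_fx_{f,v}\Big\}.
$$

Every machine in a group has $n_k\ge m/2$. The first term in braces is therefore at most $Cd\sqrt{L/N_2}\sqrt{s/m}$ in absolute value.

For the second term, (6) gives $m\le nq/4$, so $n^{(g)}\ge nq/8\ge N_1/10\ge N_2/10\ge L$. Apply (F1) to the first folds conditionally on the second folds, on the event that the pilots computed from the latter obey Lemma 1(b). Then exchange the roles of the folds. The second terms contribute at most $C\sqrt{L/N_1}$ in total.

Thus $\|z_v-\check\Sigma\Theta_v\|_\infty\le\tau$ if $A_5$ is large. Lemma 1(a) bounds the squared error by $Cd\tau^2$, and $d^3L\le s^3$ gives the second claim. □

**Theorem 1** *Let $B\ge C_0s^2$. For every $K\le n$ and every split, one of the three schemes, chosen without looking at the data, satisfies*

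$$
\mathbb P\Big(\Big|\tilde\Theta_{ab}-\Theta_{ab}-\frac1n\sum_{l=1}^n\zeta_l\Big|>Cur\Big)\le u^{-2}+\frac C{np}
$$

*for all $\Theta\in\mathcal G$ and $u\ge1$, where*

$$
r^2=\min\Big\{\frac{s^2}{m^2},\ \ \frac{s^3}{mn_*},\ \ \frac{s^3}{mN_1}+\frac{s^5}{m^2N_2}\Big\}. \tag{7}
$$

*Proof* By Lemma 2, it suffices to show that each of the three expressions bounds $|\check D-D|^2+\rho/n$ for some scheme, up to a constant and with high probability.

*First expression.* In Scheme I, $|D|\lesssim\rho$ and $\rho\ge1/n$. This gives the bound $\min(1,s^2/m^2)$.

*Second expression.* If $n_*<A_2s$, it is bounded below by a constant and Scheme I suffices. Otherwise use Scheme II. Let $\delta_*=\min_k\delta_k$, so that $\|y_v-\Theta_v\|_2\le\delta_*$. By Lemma 1(c), every $j$ in the support of a thresholded pilot for column $v$ has $|\Theta_{jv}|>\delta_*$, and hence $(y_v)_j\neq0$. All vectors in (4) are thus supported on $S$.

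By (F3), inequality (5) applies with $\xi,\eta\lesssim\sqrt{s/n_*}\lesssim1$. Since $\rho=\min(1,s^2/m)$ and $m\le n_*\le n$,

$$
|\check D-D|^2+\frac\rho n\lesssim\frac{s\rho}{n_*}+\frac{s^2}{n_*^2}\lesssim\frac{s^3}{mn_*}.
$$

*Third expression.* If the first condition in (6) fails, then $n_*\ge\max(m,nq/8)\ge N_1/9$, and the second expression is at most a constant times the third. If the second condition fails, the first expression is at most a constant times the third.

If both conditions hold, use Scheme III. By Lemma 3 and (6), $\xi^2\lesssim s/m$, and also $\rho\le s/m$. Inequality (5) gives

$$
|\check D-D|^2\lesssim\frac{\eta^2s^2}{m^2}+\frac{\xi^2s}m\lesssim\frac{s^2}{mN_1}+\frac{s^5}{m^2N_2}.
$$

Finally, $\rho/n\le2s/(mN_1)$. □

Theorem 2 states the resulting conditions for asymptotic normality.

**Theorem 2** *Let $n\to\infty$, $s=o(\sqrt n)$ and $B\ge C_0s^2$, with an arbitrary split. Suppose that one of the following holds:*

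1. *$K\ll\sqrt n/s$, or $K\ll n_*/s^3$;*
2. *$K\ll n^{2/3}/s^{5/3}$ and $B\gg s^4\,pK/n$;*
3. *$K\ll n/s^5$ and $B\gg s^{7/2}\,p\sqrt{K/n}$;*
4. *$K\le n$ and $B\gg s^6p$.*

*Then there is a $B$-bit protocol for which $\sqrt n(\tilde\Theta_{ab}-\Theta_{ab})/\sigma_{ab}$ converges weakly to $\mathcal N(0,1)$, uniformly over $\Theta\in\mathcal G$ and $(a,b)$.*

*Proof* The $\zeta_l$ have bounded third absolute moments and variance at least $\Lambda^{-2}$. By the Berry–Esseen theorem and Theorem 1, it is enough to show that $nr^2\to0$. From (7),

$$
nr^2\le\min\Big\{\frac{s^2K^2}n,\ \ \frac{s^3K}{n_*},\ \ \frac{s^3K}{nq}+\frac{s^5K^3}{n^2},\ \ \frac{2s^5K}{nq^2}\Big\},\qquad\frac1q\le1+\frac{C_0sp}B .
$$

Case 1 follows from the first two bounds and case 3 from the last. In case 2, the third bound tends to zero if $s\le n^{1/4}$, and the first does if $s>n^{1/4}$.

In case 4, choose $n_0\gg s^5$ with $n_0pL\ll B$. Machines with $n_k\le n_0$ send their rounded data, and the centre replaces each value by an independent uniform point of its rounding cell. Let $\varphi$ be the joint density of these data. Apart from clipping, this replaces $\varphi$ by its cell averages, at an $L_1$ distance of at most

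$$
(np)^{-10}\sum_j\|\partial_j\varphi\|_{L_1}\le\sqrt\Lambda\,(np)^{-9}.
$$

The centre can thus act as one machine holding these observations. The new split has at most $1+n/n_0$ machines, and $q=1$. If $n_0\ge n$, there is a single machine and case 1 applies. Otherwise there are at most $2n/n_0\ll n/s^5$ machines, and the last bound above tends to zero. □

*Remark 1* Running the protocol also for $(a,a)$ and $(b,b)$ triples the message length and gives the consistent estimator $\tilde\sigma_{ab}^2=|\tilde\Theta_{aa}\tilde\Theta_{bb}|+\tilde\Theta_{ab}^2$. With $\Phi$ the standard normal distribution function, the interval $\tilde\Theta_{ab}\pm\Phi^{-1}(1-\alpha/2)\,\tilde\sigma_{ab}/\sqrt n$ has asymptotic coverage $1-\alpha$ uniformly over $\mathcal G$.

*Remark 2* The assumptions of Theorem 1 of Nezakati and Pircalabelu [2023] imply $Ks=O(n^{1/3}\log n)$. Their setting is therefore contained in the first part of case 1, where Scheme I sends one number per machine.

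## 5 Lower bound on the message length

We first bound the information that a message can carry about a hidden mean or a hidden correlation.

**Lemma 4** *Let $x_i$ $(i\in I)$ and $y_j$ $(j\in J)$ be independent $\mathcal N_N(0,I_N)$ vectors, with $|I|,|J|\le p$. Let $\mathsf M$ be a function of them with at most $2^B$ values, $B\ge1$, and let $Q$ be its law. The following hold for a sufficiently small constant $c$.*

*(a) Let $Q_j$ be the law of $\mathsf M$ when $y_j$ has mean $\nu$, where $\|\nu\|_2\le c/\sqrt L$. Then*

$$
\sum_j\chi^2(Q_j\|Q)\lesssim\|\nu\|_2^2B+p\,(np)^{-3}.
$$

*(b) Let $Q_{ij}$ be the law of $\mathsf M$ when $(x_i,y_j)$ is jointly Gaussian with unchanged marginals and cross-covariance $\varepsilon I_N$, where $0<\varepsilon\le c/(L\sqrt N)$. Then*

$$
\sum_{i,j}\chi^2(Q_{ij}\|Q)\lesssim\varepsilon^2(NB+B^2)+p^2(np)^{-3}.
$$

*Proof* All expectations refer to independent standard Gaussian vectors.

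*Step 1: reduction to an exponential moment.* Let $\ell_e$ be the likelihood ratio of the data under alternative $e$, where $e=j$ or $e=(i,j)$. Suppose that centred variables $h_e$ satisfy

$$
\mathbb E(\ell_e-1-h_e)^2\lesssim(np)^{-3} \tag{8}
$$

and that, for every unit vector $w$,

$$
\log\mathbb E\exp\Big(\lambda\sum_ew_eh_e\Big)\le v\lambda^2\qquad\text{for }0<\lambda\le1/\beta, \tag{9}
$$

with $1/0=\infty$. Fix a value of $\mathsf M$ that has probability $e^{-z}$. By Jensen's inequality, the conditional mean of $\sum_ew_eh_e$ given this value is at most $v\lambda+z/\lambda$. Optimizing over $\lambda$ and $w$ yields

$$
\sum_e\mathbb E(h_e\mid\mathsf M)^2\lesssim vz+\beta^2z^2 .
$$

As a function of $\mathsf M$, $z$ satisfies $\mathbb P(z>B\log2+u)\le e^{-u}$, so $\mathbb Ez\lesssim B$ and $\mathbb Ez^2\lesssim B^2$. Since $\chi^2(Q_e\|Q)=\mathbb E[\mathbb E(\ell_e-1\mid\mathsf M)^2]$, we obtain

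$$
\sum_e\chi^2(Q_e\|Q)\lesssim vB+\beta^2B^2+\sum_e(np)^{-3}. \tag{10}
$$

Fix a compactly supported $C^1$ function $g$ with $0\le g(u)\le e^u$ and $g(u)=e^u$ on $[-1,1]$.

*Step 2: a hidden mean.* Here $\ell_j=\exp(\nu^\top y_j-\|\nu\|_2^2/2)$. Take $h_j=g(\log\ell_j)-\mathbb Eg(\log\ell_j)$. We have $\mathbb E\ell_j^4\lesssim1$ and $\mathbb P(|\log\ell_j|>1)\lesssim(np)^{-6}$, so the Cauchy–Schwarz inequality gives (8). The gradient of $h_j$ has norm at most $C\|\nu\|_2$. By (3), condition (9) holds with $v=C\|\nu\|_2^2$ and $\beta=0$. This proves (a).

*Step 3: a hidden correlation.* Here $\ell_{ij}=\ell(x_i,y_j)$, with

$$
\ell(x,y)=(1-\varepsilon^2)^{-N/2}\exp\Big\{\frac{2\varepsilon x^\top y-\varepsilon^2\|x\|_2^2-\varepsilon^2\|y\|_2^2}{2(1-\varepsilon^2)}\Big\}.
$$

Gaussian integration gives

$$
\mathbb E\ell^\kappa=\big\{(1-\varepsilon^2)^{\kappa-1}\big(1-(\kappa-1)^2\varepsilon^2\big)\big\}^{-N/2}\lesssim1\qquad\text{for }|\kappa|\le6L .
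$$

Hence $\mathbb P(|\log\ell|>1)\lesssim(np)^{-6}$. A chi-square tail bound also gives $\mathbb P(\varepsilon\|y\|_2>1)\le(np)^{-6}$.

Let $\phi$ be a $C^1$ function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put

$$
\tilde\ell(x,y)=g(\log\ell(x,y))\,\phi(\varepsilon^2\|y\|_2^2),\qquad h=\tilde\ell-\mathbb E_x\tilde\ell-\mathbb E_y\tilde\ell+\mathbb E\tilde\ell,
$$

where $\mathbb E_x$ and $\mathbb E_y$ integrate out one argument. As in Step 2, $\mathbb E(\ell-\tilde\ell)^2\lesssim(np)^{-3}$. Double centring is an orthogonal projection. It maps $\ell$ to $\ell-1$ because the marginals are unchanged. Thus $h_{ij}=h(x_i,y_j)$ satisfies (8).

We have $\nabla_y\log\ell=(\varepsilon x-\varepsilon^2y)/(1-\varepsilon^2)$, and $\varepsilon\|y\|_2\le\sqrt2$ on the support of $\tilde\ell$. Therefore, for all $x,y,u\in\mathbb R^N$,

$$
|u^\top\nabla_y\tilde\ell(x,y)|\lesssim\varepsilon\big(|u^\top x|+\|u\|_2\big).
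$$

The vector $\nabla_yh=\nabla_y\tilde\ell-\mathbb E_x\nabla_y\tilde\ell$ is thus centred and sub-Gaussian in $x$:

$$
\mathbb E_x\exp\{u^\top\nabla_yh(x,y)\}\le\exp(C\varepsilon^2\|u\|_2^2)\qquad\text{for all }u,y. \tag{11}
$$

Let $\sum_{i,j}w_{ij}^2=1$ and $\omega_j=\sum_iw_{ij}^2$. For $\omega_j>0$, put $V_j=\omega_j^{-1/2}\sum_iw_{ij}\nabla_yh(x_i,y_j)$. Apply (3) to the $y_j$ conditionally on the $x_i$, noting that $\mathbb E_yh=0$, and then use convexity. This gives

$$
\mathbb E\exp\Big(\lambda\sum_{i,j}w_{ij}h_{ij}\Big)\le\mathbb E\exp\Big(2\lambda^2\sum_j\omega_j\|V_j\|_2^2\Big)\le\sum_j\omega_j\,\mathbb E\exp(2\lambda^2\|V_j\|_2^2).
$$

Given $y_j$, the summands of $V_j$ are independent, so $V_j$ also obeys the bound in (11). With an independent $Z\sim\mathcal N_N(0,I_N)$ and $\lambda\le c/\varepsilon$,

$$
\mathbb E\exp(2\lambda^2\|V_j\|_2^2)=\mathbb E\exp(2\lambda Z^\top V_j)\le\mathbb E\exp(C\lambda^2\varepsilon^2\|Z\|_2^2)\le\exp(C'\lambda^2\varepsilon^2N).
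$$

So (9) holds with $v=C\varepsilon^2N$ and $\beta=C\varepsilon$, and (10) proves (b). □

In the next theorem, $\Psi$ is the function in (1), with $n,K,p,B$ held fixed.

**Theorem 3** *Let $d\ge3$, $p^2\ge n$, $a\ne b$ and $B\ge1$, and let $n$ exceed a constant. For every split and every $B$-bit protocol with output $\hat\theta$, there is a $\Theta\in\mathcal G$ such that*

$$
\mathbb P\Big(|\hat\theta-\Theta_{ab}|^2\ge c\,\Psi(n_*L^2)\Big)\ge\frac14 .
$$

*Proof* Take $(a,b)=(1,2)$. For each term of $\Psi(n_*L^2)$ we construct two parameters such that the squared difference of their values of $\Theta_{12}$ is at least a constant times that term, while the laws of the seed and the messages are within $1/2$ in total variation. Le Cam's two-point argument, applied to the largest term, then gives the result.

For the term $1/n$, use $I$ and $I+cn^{-1/2}(e_1e_2^\top+e_2e_1^\top)$. The Kullback–Leibler divergence between the full samples is at most $c^2$, and Pinsker's inequality applies.

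*Step 1: the parameters.* Split $\{3,\dots,p\}$ into sets $I$ and $J$ of size at least $p/8$, and choose $i\in I$ and $j\in J$. Put $t=c_1/(L\sqrt{n_*})$ for a small constant $c_1$, and let $0\le\Delta,\varepsilon\le t$. Let $U,V,Z_3,\dots,Z_p$ be jointly Gaussian standard variables, independent except that $\operatorname{Cov}(Z_i,Z_j)=\varepsilon$. Define the coordinates of an observation by

$$
X^1=\frac{U+V}{\sqrt2},\quad X^2=\frac{U-V}{\sqrt2},\quad X^i=tU+Z_i,\quad X^j=(t-\Delta)U+Z_j,
$$

and $X^l=Z_l$ otherwise. Then $\Theta-I$ vanishes outside the block indexed by $\{1,2,i,j\}$ and has entries $O(t)$. Thus $\Theta\in\mathcal G$ for small $c_1$. Reading off the density gives

$$
\Theta_{12}=\frac{t^2+(t-\Delta)^2-2\varepsilon t(t-\Delta)}{2(1-\varepsilon^2)}.
$$

The *baseline* $\Delta=\varepsilon=0$ has $\Theta_{12}=t^2$. The *mean alternative* $\Delta>0=\varepsilon$ lowers this value by at least $t\Delta/2$. The *correlation alternative* $\varepsilon>0=\Delta$ lowers it by at least $t^2\varepsilon/2$.

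*Step 2: a common reference law.* The baseline depends on $(i,j)$, whereas Lemma 4 needs a single reference law. We obtain one by a mixture representation.

On machine $k$, condition on the vectors $\mathbf U_k,\mathbf V_k\in\mathbb R^{n_k}$ of values of $U$ and $V$. Outside an event of probability $(np)^{-3}$, we have $\|\mathbf U_k\|_2^2\le Cn_kL$; call such a $\mathbf U_k$ *regular*. For regular $\mathbf U_k$, the vector $\mu=t\mathbf U_k$ has norm at most $Cc_1/\sqrt L$.

Write $\gamma_\mu=\mathcal N_{n_k}(\mu,I)$. The columns of the local data matrix with index outside $\{1,2,i,j\}$ are independent with law $\gamma_0$. Let $\gamma'$ be the probability measure proportional to $(\gamma_0-\gamma_\mu/2)_+$. For small $c_1$,

$$
\operatorname{TV}\big(\gamma_0,\tfrac12\gamma_\mu+\tfrac12\gamma'\big)=\int\big(\tfrac12\gamma_\mu-\gamma_0\big)_+\le\gamma_\mu\Big(\frac{d\gamma_\mu}{d\gamma_0}>2\Big)\le(np)^{-3}.
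$$

Whenever $\mathbf U_k$ is regular, replace the law of these columns by the mixture. Under each hypothesis, the law of the full data changes by at most $(np)^{-2}$ in total variation, and the machines remain independent.

Call a column *marked* if it is drawn from the component $\gamma_\mu$, and mark $i$ and $j$ as well. The marked set $\mathcal T$ is a uniform random subset of $I\cup J$, conditioned on containing $i$ and $j$. This event has probability $1/4$. Given $\mathcal T$, under the baseline all marked columns are independent with law $\gamma_\mu$, whichever pair in $\mathcal T$ is $(i,j)$.

*Step 3: distance between the messages.* Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products. It satisfies $\operatorname{TV}^2\le H^2\le\min(2,\chi^2)$.

Fix the seed. Let $H^2_{k,ij}$ be this distance between the laws of message $k$ under the modified baseline and a modified alternative. By convexity,

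$$
H^2_{k,ij}\le2(np)^{-3}+4\,\mathbb E\big[\mathbf 1\{\mathbf U_k\text{ regular}\}\,\mathbf 1\{i,j\in\mathcal T\}\,\chi^2_{ij}\big].
$$

The expectation is over $\mathbf U_k$, $\mathbf V_k$, an unconditioned uniform set $\mathcal T$, and the unmarked columns. The term $\chi^2_{ij}$ is the divergence of the alternative message law from the baseline one, given these variables.

With these variables fixed, the message is a function of the marked columns alone. After subtracting $\mu$ from them, Lemma 4 applies with $N=n_k$, index sets $I\cap\mathcal T$ and $J\cap\mathcal T$, and $\nu=-\Delta\mathbf U_k$. Since $\mathbb E\|\mathbf U_k\|_2^2=n_k$, we get

$$
\frac1{|I||J|}\sum_{i,j}\sum_kH^2_{k,ij}\lesssim(np)^{-2}+\begin{cases}\Delta^2nB/p&\text{for the mean alternative},\\[2pt] \varepsilon^2(nB+KB^2)/p^2&\text{for the correlation alternative}.\end{cases}
$$

Choose

$$
\Delta^2=\min\Big\{t^2,\frac{c_2\,p}{nB}\Big\}\qquad\text{or}\qquad\varepsilon^2=\min\Big\{t^2,\frac{c_2\,p^2}{nB+KB^2}\Big\},
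$$

respectively, with $c_2$ small, and average over the seed. For each alternative, some pair $(i,j)$ then has modified laws within $1/4$ in total variation. The original laws are within $1/2$.

*Step 4: the separations.* Put $\bar m=n_*L^2$. For the mean alternative,

$$
t^2\Delta^2\gtrsim\frac1{\bar m(\bar m+nB/p)} .
$$

For the correlation alternative, note that $nB/p^2\le m+KB^2/p^2$. This follows from $p^2\ge n$ if $B\le m$, and from $n=Km$ if $B>m$. Therefore

$$
t^4\varepsilon^2\gtrsim\frac1{\bar m^2(\bar m+KB^2/p^2)} .
$$

These are the remaining two terms of $\Psi(\bar m)$. □

*Remark 3* For $B\ge C_0s^2$, formula (7) gives $r^2\lesssim s^7\Psi(m)$ for every split. For a balanced split, $n_*\le2m$, and so $\Psi(n_*L^2)\ge\Psi(m)/(8L^6)$. Under the conditions of Theorem 3, the minimax squared error in probability under the least favourable split thus lies between the orders $L^{-6}\Psi(m)$ and $s^7\Psi(m)$. This is the precise meaning of (1).

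*Remark 4* For a balanced split, Theorem 3 shows that uniform $\sqrt n$-consistency already requires

$$
B\gtrsim\frac{pK}{nL^2}\ \text{ if }K\gg n^{1/2}L^2,\qquad B\gtrsim\frac p{L^2}\sqrt{\frac Kn}\ \text{ if }K\gg n^{2/3}L^2,
$$

where the constants also depend on the accuracy demanded. Let $p=n^\gamma$ with $\gamma\ge1/2$, $K=n^\kappa$ and $3\le d=n^{o(1)}$. Together with Theorem 2, these bounds show that the shortest messages permitting efficient inference for all splits have length $n^{\beta(\kappa)+o(1)}$, where

$$
\beta(\kappa)=\begin{cases}0,&0\le\kappa<1/2,\\ \gamma-(1-\kappa),&1/2<\kappa<2/3,\\ \gamma-(1-\kappa)/2,&2/3<\kappa\le1.\end{cases}
$$

*Remark 5* Assuming irrepresentability does not shorten the messages. For small constants, all matrices in the proof of Theorem 3 satisfy $|||\Gamma-I|||_1\le1/4$, where $\Gamma=\Sigma\otimes\Sigma$. For every index set $S$ and $e\notin S$, it follows that $|||\Gamma_{SS}^{-1}|||_1\le4/3$ and $\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1\le1/3$. The norm $|||\Sigma|||_1$ is bounded as well. The lower bound therefore holds within the class of matrices considered by Nezakati and Pircalabelu [2023].

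## 6 Conclusion

One round of communication suffices for efficient inference on an entry of a sparse precision matrix, whatever the number and the sizes of the machines. The model assumptions are bounded eigenvalues and $d\log(np)=o(\sqrt n)$. The price of many machines is message length. Beyond $n^{1/2}$ machines, the centre has to learn edges that a machine of average size cannot detect. Beyond $n^{2/3}$, it also has to learn the correlations between their endpoints more accurately than such a machine can.

The bounds agree up to powers of $d\log(np)$, so the exact dependence on a polynomially growing degree remains open. So do the case $p<\sqrt n$ and the optimal message length for an individual split in which $n_*$ is much larger than $n/K$. The tuning constants were chosen for the proofs, and we have not examined their numerical performance.

## References

Arroyo, J. and E. Hou (2016). Efficient distributed estimation of inverse covariance matrices. In *IEEE Statistical Signal Processing Workshop*, pp. 1–5.

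Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics 46*(3), 1352–1382.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *ACM Symposium on Theory of Computing*.

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*(494), 594–607.

Candès, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics 35*(6), 2313–2351.

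Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal 21*(1), C1–C68.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. In *Conference on Learning Theory*.

Friedman, J., T. Hastie, and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical Lasso. *Biostatistics 9*(3), 432–441.

Gu, J. and S. X. Chen (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research 24*.

Gu, Y., H. Yang, S. Yang, and H. Zou (2025). Collaborative inference for sparse high-dimensional models with non-shared data. arXiv:2504.19924.

Han, Y., A. Özgür, and T. Weissman (2018). Geometric lower bounds for distributed parameter estimation under communication constraints. In *Conference on Learning Theory*.

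Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*(1), 1205–1229.

Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association 114*(526), 668–681.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli 20*(3), 1029–1058.

Meinshausen, N. and P. Bühlmann (2006). High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics 34*(3), 1436–1462.

Nezakati, E. and E. Pircalabelu (2023). Unbalanced distributed estimation and inference for the precision matrix in Gaussian graphical models. *Statistics and Computing 33*, 47.

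Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research 11*, 2241–2259.

Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics 43*(3), 991–1026.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems 27*.

Sun, Y. and Y. Xia (2024). Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. arXiv:2408.06263.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

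Wang, J., M. Kolar, N. Srebro, and T. Zhang (2017). Efficient distributed learning with sparsity. In *International Conference on Machine Learning*.

Xu, P., L. Tian, and Q. Gu (2016). Communication-efficient distributed estimation and inference for transelliptical graphical models. arXiv:1612.09297.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research 11*, 2261–2286.

Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.
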